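\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newtheorem{Theorem}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Cor}{Corollary}

\begin{document}

\noindent{\Large\bf Joint selection of binary and continuous variables in discriminant analysis: the exact sample size exponent under H\"older smoothness}

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\large\bf Abstract}

\smallskip

\noindent We study how many observations are needed to select binary and continuous variables together in discriminant analysis with several groups. The posterior probabilities are assumed to depend on at most $k$ binary and $s$ continuous variables. These probabilities and the densities within cells are $\beta$-H\"older, the continuous variables have bounded first moments, and the cell probabilities are arbitrary. Fix $s$, $\beta$, the number of groups, a large enough H\"older constant and a small tolerance on the Bayes error, and let the number of available variables be at most $\exp(2^{o(k)})$. We prove that the minimal sample size is
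\[
M^{\gamma+o(1)},\qquad\text{where } M=2^k\ \text{ and }\ \gamma=\frac{12\beta+3s}{14\beta+3s}.
\]
Selection is therefore possible when almost all cells are empty, with polynomially fewer observations than classification requires. The continuous variables, which cost only a constant factor in classification, change the exponent in selection. In the Gaussian location model with bounded parameters the exponent is $6/7$.

\medskip

\noindent{\bf Keywords:} Variable selection; Discriminant analysis; Mixed variables; Empty cells; Minimax sample size

\smallskip

\noindent{\bf MSC:} 62H30; 62G10; 62C20

\section{Introduction}

Since Krzanowski (1975), discrimination with mixed variables has mostly been carried out cell by cell, a cell being a pattern of the binary variables. The number of cells grows exponentially, and in practice many of them contain no observation. This is a main reason for selecting variables of both types. Procedures for doing so were proposed by Krzanowski (1983), Daudin (1986) and Mahat et al.\ (2007), among others. Mbina Mbina, Nkiet and Eyi-Obiang (2017) dispensed with normality and allowed several groups. Their criterion selects the continuous variables only, and its theory concerns a fixed number of cells, all of which eventually fill up. For empty cells they suggest smoothing across neighbouring cells. Jiang et al.\ (2021) analysed such smoothing in a Gaussian model whose parameters vary smoothly from cell to cell. These works leave a basic question open. If neighbouring cells need not resemble each other and no parametric model holds, how many observations does it take to find the useful binary and continuous variables?

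Suppose that $k$ binary and $s$ continuous variables carry all the information, and put $M=2^k$. At a fixed accuracy, fitting a classifier on each subset solves the problem with a sample size of order $M$, up to the logarithm of the number of subsets. Smaller sample sizes are known for some purely discrete problems. When the group is a deterministic function of the binary variables, Beretta et al.\ (2025) showed that the exponent of $M$ for selection is $1/2$. For testing the independence of two binary variables given a variable with $M$ values, Canonne et al.\ (2018) found the exponent $6/7$. With continuous conditioning variables, such testing needs regularity assumptions (Shah and Peters 2020), and minimax rates under smoothness were obtained by Neykov et al.\ (2021). Gao et al.\ (2026) give a test for mixed data. On the selection side, Comminges and Dalalyan (2012) treat nonparametric regression, Gao et al.\ (2025) relate the learning of poly-forests to conditional independence testing, and Choo et al.\ (2024) find approximate Markov blankets with a sample size that depends on the table of all the available variables. To our knowledge, no bound polynomially smaller than $M$ was available for joint selection in a nonparametric mixed model.

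In this paper we find the exact exponent when the posterior probabilities and the densities within cells are $\beta$-H\"older, and $s$, $\beta$ and the accuracy are fixed. It is
\begin{equation}\label{gamma}
\gamma=\frac{12\beta+3s}{14\beta+3s}.
\end{equation}
Since $\gamma<1$, the variables can be identified long before they can be used for classifying. Since $\gamma>6/7$, the discrete rate of Canonne et al.\ cannot be attained: a single continuous variable with Lipschitz regularity already gives $15/17$. The obstruction is present even when the effect of the continuous variables on the posterior probabilities tends to zero uniformly. Small oscillations in a few well populated cells can hide a strong effect of a binary variable in a great many nearly empty cells.

In Section 2 we state the problem and introduce a criterion that compares two subsets of variables at several resolutions. Section 3 deals with its estimation. Section 4 contains the selection method, its sample size and the matching lower bound. Section 5 treats the location model and conditional independence testing. The proofs are gathered in Section 6.

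\section{Statement of the problem}

Let $X\in\R^p$ and $Y\in\{0,1\}^d$ be the continuous and binary variables, and let $Z\in\{1,\dots,q\}$ be the group. We write $W\in\R^q$ for the indicator vector of $Z$, $\eta=\E(W|X,Y)$ for the vector of posterior probabilities, and $|\cdot|$ for the Euclidean norm.

A \emph{candidate} is a pair $A=(K,S)$ with $K\subset\{1,\dots,p\}$, $S\subset\{1,\dots,d\}$, $|K|\le s$ and $|S|\le k$. The set of candidates is $\mathcal A$, and $M=2^k$. We call $A$ \emph{sufficient} if $\eta$ is a.s.\ a function of $(X_K,Y_S)$. The \emph{loss} $\mathcal L(A)$ is the Bayes error based on $(X_K,Y_S)$ minus the Bayes error based on $(X,Y)$. Allocating an observation to the largest coordinate of a function $\psi(X_K,Y_S)$ shows that
\[
\mathcal L(A)\le\Delta(A):=2\inf_\psi\E|\eta-\psi(X_K,Y_S)|.
\]

For a function $f$ on a Euclidean space, $\|f\|_\beta$ is the usual H\"older norm. It is the largest supremum of the derivatives of orders $0,\dots,\lceil\beta\rceil-1$, plus the largest H\"older constant, with exponent $\beta-\lceil\beta\rceil+1$, of those of the last order.

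Throughout, $s\ge1$, $q\ge2$, $\beta>0$, $R\ge1$ and $\varepsilon\in(0,1)$ are fixed. Constants $C,C_0,\dots$ depend only on these five numbers unless otherwise stated. Let $\mathcal P$ be the set of distributions of $(X,Y,Z)$ that satisfy:

\medskip

\textit{(A1)} There is a candidate $A^*=(K^*,S^*)$ such that $\eta=\eta^*(X_{K^*},Y_{S^*})$, where $\|\eta^*(\cdot,y)\|_\beta\le R$ for all $y$.

\medskip

\textit{(A2)} For every $y$ with $P(Y=y)>0$ and every set $K$ of at most $2s$ indices, $X_K$ has a density $f$ given $Y=y$ with $\|f\|_\beta\le R$. Moreover $\E|X^{(j)}|\le R$ for all $j$.

\medskip

\noindent No lower bound is imposed on densities, cell probabilities or group probabilities, and the laws in different cells may be unrelated. Our object is
\[
n^*=\min\Big\{n:\ \text{some method }\widehat A\in\mathcal A\text{ using $n$ i.i.d.\ observations has }\inf_{P\in\mathcal P}P\big(\mathcal L(\widehat A)\le\varepsilon\big)\ge\tfrac34\Big\}.
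\]
Randomized methods are allowed.

For comparison, constructing a classifier with a small fixed excess error requires at least a constant times $M$ observations. Indeed, $Y_{S^*}$ may be uniform and $Z$ an arbitrary function of it, in which case nothing is learned about an empty cell. Conversely, $C(M+\log|\mathcal A|)$ observations suffice for classification. One cuts each $\R^K$ into boundedly many pieces, minimizes the empirical error over all the resulting histogram rules, and applies Hoeffding's inequality.

\medskip

We now define a criterion that measures how much of the residual left by a candidate $A=(K,S)$ can be seen from a second candidate $B=(L,T)$. Put $U=Y_S$, $V=Y_T$ and $p_{mv}=P(U=m,V=v)$, with margins $p_{m\cdot}$ and $p_{\cdot v}$. Given an integer $n\geq1$ and a number $\Lambda\ge1$, consider weights such that
\begin{equation}\label{weights}
\frac1{3(\Lambda+np_{m\cdot})}\le u_m\le\min\Big(1,\frac6{\Lambda+np_{m\cdot}}\Big),\qquad
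\frac1{3(\Lambda+np_{\cdot v})}\le w_v\le\min\Big(1,\frac6{\Lambda+np_{\cdot v}}\Big).
\end{equation}
They will be obtained from a pilot sample. Let $\mathcal H$ be the Hilbert space of families $\psi=(\psi_v)$ of functions from $\R^L$ to $\R^q$, with
\[
\|\psi\|^2=\sum_v nw_v\int|\psi_v(t)|^2\,dt .
\]
By convention, $\R^\emptyset$ is a single point of mass one and empty products equal one.

Fix a compactly supported $C^\infty$ function $\chi_0:\R\to[0,1]$ that equals $1$ on $[-32sR/\varepsilon,32sR/\varepsilon]$, and put $\chi(x)=\prod_{j\in K\cup L}\chi_0(x^{(j)})$. On $\R^{K\cup L}$, define $f_{mv}$ and $g_{mv}$ by
\[
f_{mv}(x)\,dx=\E\big(\chi(X)\one_{\{U=m,V=v,X_{K\cup L}\in dx\}}\big),\qquad
g_{mv}(x)\,dx=\E\big(W\chi(X)\one_{\{U=m,V=v,X_{K\cup L}\in dx\}}\big).
\]
Let $f_m(x_K)$ and $g_m(x_K)$ be obtained by summing over $v$ and integrating out $x_{L\setminus K}$. The residual is
\[
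\rho_v(x_L)=\sum_m nu_m\int\big\{g_{mv}(x)f_m(x_K)-f_{mv}(x)g_m(x_K)\big\}\,dx_{K\setminus L}.
\]

Put $r=\lceil3\beta+s\rceil$. Let $\Phi$ be an even $C^\infty$ function supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,2r$. In any dimension we write $\Phi_h(x)=\prod_i h^{-1}\Phi(x^{(i)}/h)$. On $\R^L$ we put $\Psi_j=\Phi_{2^{-j}}$. The criterion at resolution $j$ is
\[
\xi_j(A,B)=\|\Psi_j*\rho\|^2,\qquad 0\le j\le J,
\]
where
\[
h_j=(2^{js}/n)^{1/(8\beta+2s)},\qquad J=\max\{j\ge0:\ 2^j\le h_0^{-2/3}\}.
\]

\begin{Prop}\label{prop1}
Let $P\in\mathcal P$ and suppose that \eqref{weights} holds.
\begin{enumerate}
\item[(i)] If $A$ is sufficient, then $\xi_j(A,B)=0$ for all $B$ and $j$.
\item[(ii)] For every $C_1$ there is a constant $C_2\geq 1$, depending also on $C_1$, with the following property. If $n\ge C_2(M\Lambda)^\gamma$ and $\xi_j(A,A^*)\le C_1h_j^{4\beta}$ for $0\le j\le J$, then $\Delta(A)\le\varepsilon$.
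\end{enumerate}
\end{Prop}

We use several resolutions even though $\varepsilon$ is fixed. Cells of very different probabilities contribute to the same $\rho_v$, and their contributions may cancel at any one resolution. Part (ii) says that they cannot cancel at all of them.

\section{Estimating the criterion}

On $\R^K$, put $H_j=2\Phi_{h_j}-\Phi_{h_j}*\Phi_{h_j}$. For two observations $O_i=(X_i,Y_i,Z_i)$, $i=1,2$, let
\[
\zeta_j(O_1,O_2)=u_{U_1}\one_{\{U_1=U_2\}}\,\chi(X_1)\chi(X_2)\,H_j(X_{1,K}-X_{2,K})\,(W_1-W_2),
\]
and define $F_j(O_1,O_2)\in\mathcal H$ by
\[
F_j(O_1,O_2)_v(t)=\one_{\{V_1=v\}}\,\Psi_j(t-X_{1,L})\,\zeta_j(O_1,O_2).
\]
From two independent samples $(O_i)$ and $(O'_i)$ of size $n$ we form
\[
G_j=\frac1n\sum_{i=1}^n\sum_{i'=1}^nF_j(O_i,O'_{i'}).
\]
Two further samples give an independent copy $\widetilde G_j$. The estimator is
\[
\widehat\xi_j(A,B)=\langle G_j,\widetilde G_j\rangle_{\mathcal H}.
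\]

This is a sum over chains of four observations whose successive members agree on $Y_S$, on $Y_T$ and on $Y_S$. No two observations have to agree on $Y_{S\cup T}$, which may take $M^2$ values. Statistics of this general form were used for significance testing by Fan and Li (1996) and Lavergne and Vuong (2000). The kernel $H_j$ is a twicing kernel (Newey et al.\ 2004). The weighting by pilot counts in Section 4 follows the flattening idea of Diakonikolas and Kane (2016).

\begin{Theorem}\label{thm1}
There is a constant $C_0$ such that, if $P\in\mathcal P$, $A^*\in\{A,B\}$, \eqref{weights} holds and $0\le j\le J$, then with probability at least $3/4$,
\begin{equation}\label{sandwich}
\tfrac14\,\xi_j(A,B)-C_0h_j^{4\beta}\ \le\ \widehat\xi_j(A,B)\ \le\ 3\,\xi_j(A,B)+C_0h_j^{4\beta}.
\end{equation}
\end{Theorem}

The error term does not involve the number of cells.

\section{Selection of variables}

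\subsection{The method and its sample size}

Let $\alpha\in(0,1)$ and put
\[
\Lambda=\log(4M|\mathcal A|/\alpha),\qquad n=\lceil C_2(M\Lambda)^\gamma\rceil,
\]
where $C_2$ corresponds to $C_1=8C_0$ in Proposition \ref{prop1}. Let $\nu$ be the smallest odd integer not less than $8(\Lambda+\log(J+1))$. The method has three steps.

\begin{enumerate}
\item[(i)] Take a pilot sample of size $n$. For each $S$ with $|S|\le k$, give each cell of $Y_S$ the weight $1/(\Lambda+N)$, where $N$ is its count in the pilot sample.
\item[(ii)] With these weights, compute all the $\widehat\xi_j(A,B)$ on each of $\nu$ further independent samples of size $4n$. Let $\overline\xi_j(A,B)$ be the median of the $\nu$ values.
\item[(iii)] Retain $A$ if $\overline\xi_j(A,B)\le C_0h_j^{4\beta}$ for all $B\in\mathcal A$ and $0\le j\le J$. Let $\widehat A$ be a retained candidate with the fewest variables, or any candidate if none is retained.
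\end{enumerate}

\begin{Theorem}\label{thm2}
The method uses at most $CM^\gamma\Lambda^2$ observations. For every $P\in\mathcal P$, with probability at least $1-\alpha$,
\[
\mathcal L(\widehat A)\le\Delta(\widehat A)\le\varepsilon .
\]
If every candidate that omits a variable of $A^*$ has $\Delta(A)>\varepsilon$, then $\widehat A=A^*$ on the same event.
\end{Theorem}

\subsection{Optimality}

No method has a smaller exponent.

\begin{Theorem}\label{thm3}
There is $R_0=R_0(\beta,s)$ such that the following holds for $R\ge R_0$ and $\varepsilon\le10^{-3}$. For every $\gamma'<\gamma$ and all large enough $k$, we have $n^*\ge M^{\gamma'}$ for all $d\ge k+1$ and $p\ge s$.
\end{Theorem}

Since $\Lambda\le Ck\log(p+d)$ when $\alpha=1/4$, Theorems \ref{thm2} and \ref{thm3} give our main result.

\begin{Theorem}\label{thm4}
Fix $s\ge1$, $q\ge2$, $\beta>0$, $R\ge R_0$ and $0<\varepsilon\le10^{-3}$. Let $k\to\infty$ with $d\ge k+1$, $p\ge s$ and $\log\log(p+d)=o(k)$. Then, for the class defined by (A1) and (A2),
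\[
\frac{\log n^*}{\log M}\longrightarrow\frac{12\beta+3s}{14\beta+3s}.
\]
\end{Theorem}

The theorem determines the exponent of $M$. It does not determine the factor $M^{o(1)}$ or the dependence on $\varepsilon$. The method examines all pairs of candidates and uses the constants of the class, and we make no claim about its computational efficiency.

\section{Two consequences}

\subsection{The location model}

Let $\mathcal G$ be the set of distributions that have a sufficient candidate and for which $X$, given $Y=y$ and $Z=\ell$, has the law $N(\mu_{\ell,y},\Sigma_y)$. We require $|\mu_{\ell,y}|\le R$ and that the eigenvalues of $\Sigma_y$ lie in $[1/R,R]$. The law of $(Y,Z)$ is otherwise unrestricted.

\begin{Cor}\label{cor1}
Fix $s\geq1$, $q\geq2$, $R\ge1$ and $0<\varepsilon\le10^{-3}$, and let $k,d,p$ be as in Theorem \ref{thm4}. If $\mathcal P$ is replaced by $\mathcal G$ in the definition of $n^*$, then $n^*=M^{6/7+o(1)}$.
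\end{Cor}

Thus the price of assuming only $\beta$-H\"older regularity instead of normality is a factor $M^{\gamma-6/7+o(1)}$ in the sample size.

\subsection{Conditional independence given mixed variables}

Take $p=s$, $d=k$ and $q=2$. The set of all variables is then a candidate, so (A1) is only a smoothness condition. Within $\mathcal P$, consider the hypothesis that $Z$ and $Y^{(k)}$ are independent given $(X,Y^{(1)},\dots,Y^{(k-1)})$. The alternative is that $P$ is at total variation distance more than $\varepsilon$ from every law with this property.

\begin{Cor}\label{cor2}
For fixed $s\geq1$, $\beta>0$, $R\ge R_0$ and $0<\varepsilon\le5\cdot10^{-4}$, the smallest sample size for which some test has both error probabilities at most $1/4$ is $M^{\gamma+o(1)}$ as $k\to\infty$.
\end{Cor}

As $\beta$ decreases from $\infty$ to $0$, this exponent increases from the value $6/7$ of Canonne et al.\ (2018) to $1$.

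\section{Proofs}

The definitions of $h_j$, $J$ and $r$ give, for $0\le j\le J$,
\begin{equation}\label{band1}
2^jh_j\le h_0^{4\beta/(12\beta+3s)}\le1,\qquad (2^jh_j)^r\le h_j^\beta,\qquad 2^{js}h_j^{-2s}/n=h_j^{8\beta}.
\end{equation}
Since $h_j^{2\beta}=h_0^{2\beta}2^{j\beta s/(4\beta+s)}$, we also have
\begin{equation}\label{band2}
\sum_{j=0}^J2^{-j\beta}h_j^{2\beta}\le Ch_0^{2\beta},\qquad 2^{-2\beta J}\le Ch_0^{4\beta/3}.
\end{equation}
Convolution with $\Phi_h$ leaves polynomials of degree at most $2r$ unchanged. Taylor's formula therefore gives
\begin{equation}\label{approx}
\|f-\Phi_h*f\|_\infty\le C\|f\|_\beta\,h^\beta .
\end{equation}
By \eqref{weights}, $nu_mp_{m\cdot}\le6$ and $nw_vp_{\cdot v}\le6$. By (A2), $\|f_{mv}\|_\beta\le Cp_{mv}$ and $\|f_m\|_\beta\le Cp_{m\cdot}$. The functions $f_{mv}$, $g_{mv}$, $f_m$, $g_m$, $\rho_v$ and $\Psi_j*\rho_v$ all vanish outside cubes of bounded side.

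\subsection{Proof of Proposition \ref{prop1}}

$(i)$. If $\eta=\psi(X_K,U)$, then $g_{mv}=\psi(\cdot,m)f_{mv}$ and $g_m=\psi(\cdot,m)f_m$. Hence $\rho=0$.

\medskip

\noindent$(ii)$. Here $B=A^*$, so $\eta=\eta_V(X_L)$ with $\|\eta_v\|_\beta\le R$, and $g_{mv}=\eta_vf_{mv}$. Put
\[
\lambda=\min\Big(1,\frac n{M\Lambda}\Big),\qquad
\bar\eta=\frac{g_U(X_K)}{f_U(X_K)},\qquad
\Omega=nu_Uf_U(X_K)\chi(X),\qquad
\mathcal E=\E\big(\Omega\,|\eta-\bar\eta|^2\big),
\]
where $\bar\eta$ is a fixed probability vector when the denominator vanishes. Note that $0\le\Omega\le C$.

We first bound $\mathcal E$. For every bounded family $\psi=(\psi_v)$, the definition of $\rho$ gives
\[
[\psi,\rho]:=\sum_v\int\psi_v\cdot\rho_v=\E\big(\Omega\,\psi_V(X_L)\cdot(\eta-\bar\eta)\big).
\]
The definition of $\bar\eta$ gives $\E(\Omega\,\bar\eta\cdot(\eta-\bar\eta))=0$, so that $[\eta,\rho]=\mathcal E$. Take $\psi_v=\Psi_J*\Psi_J*\eta_v$. By \eqref{approx}, $|\psi_v-\eta_v|\le C2^{-\beta J}$. The Cauchy--Schwarz inequality then yields
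\begin{equation}\label{low}
[\psi,\rho]\ge\mathcal E-C2^{-\beta J}\mathcal E^{1/2}\ge\tfrac12\mathcal E-C2^{-2\beta J}.
\end{equation}
On the other hand,
\[
\Psi_J*\Psi_J=\Psi_0*\Psi_0+\sum_{j=1}^J(\Psi_j-\Psi_{j-1})*(\Psi_j+\Psi_{j-1}).
\]
As the kernels are even, this implies
\[
[\psi,\rho]=[\Psi_0*\eta,\Psi_0*\rho]+\sum_{j=1}^J\big[(\Psi_j-\Psi_{j-1})*\eta,\ (\Psi_j+\Psi_{j-1})*\rho\big].
\]
We have $|\Psi_0*\eta_v|\le C$ and $|(\Psi_j-\Psi_{j-1})*\eta_v|\le C2^{-j\beta}$. Moreover $\sum_v(nw_v)^{-1}\le3(M\Lambda/n+1)\le6/\lambda$. Since the supports are bounded, the Cauchy--Schwarz inequality and the hypothesis give
\[
\sum_v\int|\Psi_j*\rho_v|\le C\lambda^{-1/2}\xi_j(A,A^*)^{1/2}\le C\lambda^{-1/2}h_j^{2\beta},
\]
where $C$ may now depend on $C_1$. Combining this with \eqref{band2} and \eqref{low}, we obtain
\begin{equation}\label{energy}
\mathcal E/\lambda\le C(\varpi^{1/2}+\varpi^{1/3}),\qquad\text{where }\varpi=h_0^{4\beta}/\lambda^3 .
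\end{equation}

We now pass from $\mathcal E$ to $\Delta(A)$. Markov's inequality gives $P(\chi(X)<1)\le\varepsilon/16$. For $c_1>0$,
\[
P\big(\chi(X)=1,\ f_U(X_K)<c_1(p_{U\cdot}+1/M)\big)\le\sum_m\int f_m\one_{\{f_m<c_1(p_{m\cdot}+1/M)\}}\le Cc_1 .
\]
Choose $c_1$ so that this is at most $\varepsilon/16$. Outside these two events,
\[
\Omega\ge\frac{c_1(np_{U\cdot}+n/M)}{3(np_{U\cdot}+\Lambda)}\ge\frac{c_1\lambda}3 .
\]
Since $\bar\eta$ is a function of $(X_K,Y_S)$ and $|\eta-\bar\eta|\le2$, it follows that
\[
\Delta(A)\le2\,\E|\eta-\bar\eta|\le\varepsilon/2+C(\mathcal E/\lambda)^{1/2}.
\]
Finally, $h_0^{4\beta}=n^{-2\beta/(4\beta+s)}$ and $3+2\beta/(4\beta+s)=3/\gamma$, so that
\[
\varpi=\max\big(n^{-2\beta/(4\beta+s)},\ (M\Lambda)^3n^{-3/\gamma}\big).
\]
This is as small as we wish when $n\ge C_2(M\Lambda)^\gamma$ and $C_2$ is large. Then \eqref{energy} gives $\Delta(A)\le\varepsilon$. \qed

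\subsection{Two lemmas on the estimator}

Both lemmas are stated under the assumptions of Theorem \ref{thm1}. We write $h=h_j$.

\begin{Lemma}\label{bias}
$\|\E G_j-\Psi_j*\rho\|\le Ch^{2\beta}$.
\end{Lemma}

\begin{proof}
Since $A^*\in\{A,B\}$, the function $g_{mv}$ is the product of $f_{mv}$ and a function of H\"older norm at most $R$. Hence $\|g_{mv}\|_\beta\le Cp_{mv}$ and $\|g_m\|_\beta\le Cp_{m\cdot}$.

Let $Qf=f-\Phi_h*f$, the convolution acting on the variables $x_K$. The operator $Q$ is self-adjoint, and $f-H_j*f=Q^2f$. Fix $t\in\R^L$ and write $\psi(x)=\Psi_j(t-x_L)$. Taking the expectation of $G_j$ gives
\[
(\E G_j)_v(t)=\sum_mnu_m\int\psi\,\{g_{mv}\,(H_j*f_m)-f_{mv}\,(H_j*g_m)\}\,dx .
\]
Therefore
\begin{equation}\label{biasid}
(\Psi_j*\rho-\E G_j)_v(t)=\sum_mnu_m\int\big\{Q(\psi g_{mv})\,Qf_m-Q(\psi f_{mv})\,Qg_m\big\}\,dx .
\end{equation}
By \eqref{approx}, $|Qf_m|+|Qg_m|\le Cp_{m\cdot}h^\beta$.

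On a cube of radius $h$, the function $f_{mv}$ differs from its Taylor polynomial of degree less than $\beta$ by at most $Cp_{mv}h^\beta$. On the same cube, $\psi$ differs from its Taylor polynomial of degree $r-1$ by at most $C2^{j|L|}(2^jh)^r$. The operator $Q$ annihilates the product of these two polynomials. By \eqref{band1},
\[
|Q(\psi f_{mv})|\le Cp_{mv}2^{j|L|}h^\beta ,
\]
and the same bound holds for $Q(\psi g_{mv})$. Since $h\le2^{-j}$, both functions are supported in a set of volume at most $C2^{-j|L|}$.

Thus \eqref{biasid} is bounded by $Ch^{2\beta}\sum_mnu_mp_{m\cdot}p_{mv}\le Ch^{2\beta}p_{\cdot v}$. It vanishes for $t$ outside a bounded cube. Its squared norm in $\mathcal H$ is therefore at most $Ch^{4\beta}\sum_vnw_vp_{\cdot v}^2\le Ch^{4\beta}$.
\end{proof}

\begin{Lemma}\label{cov}
The covariance operator $\Gamma$ of $G_j$ has Hilbert--Schmidt norm $\|\Gamma\|_{HS}\le Ch^{4\beta}$.
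\end{Lemma}

\begin{proof}
Put $F=F_j(O_1,O_2)$, $F^{(1)}=\E(F|O_1)$ and $F^{(2)}=\E(F|O_2)$. The variance formula for two-sample $U$-statistics gives, in the order of positive operators,
\[
\Gamma\le\E(F\otimes F)+n\,\E(F^{(1)}\otimes F^{(1)})+n\,\E(F^{(2)}\otimes F^{(2)}).
\]
The Hilbert--Schmidt norm is monotone on positive operators. Also $\|\E(F\otimes F)\|_{HS}^2=\E\langle F,\widetilde F\rangle^2$, where a tilde denotes an independent copy. By \eqref{band1}, it suffices to bound each of
\[
\E\langle F,\widetilde F\rangle^2,\qquad n^2\,\E\langle F^{(1)},\widetilde F^{(1)}\rangle^2,\qquad n^2\,\E\langle F^{(2)},\widetilde F^{(2)}\rangle^2
\]
by $C2^{js}h^{-2s}/n$.

We have $\langle F,\widetilde F\rangle=\Xi\;\zeta_j\cdot\widetilde\zeta_j$, where
\[
\Xi=nw_{V_1}\one_{\{V_1=\widetilde V_1\}}(\Psi_j*\Psi_j)(X_{1,L}-\widetilde X_{1,L}).
\]
Since the densities given $Y$ are bounded,
\[
\E\,\Xi^2\le C2^{js}\sum_v(nw_vp_{\cdot v})^2\le C2^{js}n,
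\]
\[
\E(|\zeta_j|^2\,|\,O_1)\le Cu_{U_1}^2p_{U_1\cdot}h^{-s}\le Ch^{-s}/n,\qquad |\E(\zeta_j|O_1)|\le Cu_{U_1}p_{U_1\cdot}\le C/n .
\]
These inequalities give the first two bounds.

For the third, put
\[
\Theta_{m\tilde m}=u_mu_{\tilde m}\sum_vnw_v\,p_{mv}\,p_{\tilde mv},
\]
and condition on $U_2=m$, $\widetilde U_2=\tilde m$. Then
\[
|\langle F^{(2)},\widetilde F^{(2)}\rangle|\le\E\big(|\Xi|\,|\zeta_j|\,|\widetilde\zeta_j|\ \big|\ O_2,\widetilde O_2\big).
\]
We bound the right side in two ways. First, use $|\Psi_j*\Psi_j|\le C2^{js}$ and integrate the two kernels $|H_j|$ over $X_1$ and $\widetilde X_1$. This shows that it is at most $C2^{js}\Theta_{m\tilde m}$. Second, integrate the kernels $|H_j|$ over $X_2$ and $\widetilde X_2$, and then $|\Psi_j*\Psi_j|$ over $X_1$. This shows that its mean is at most $C\Theta_{m\tilde m}$. Hence
\[
\E\langle F^{(2)},\widetilde F^{(2)}\rangle^2\le C2^{js}\sum_{m,\tilde m}p_{m\cdot}p_{\tilde m\cdot}\Theta_{m\tilde m}^2 .
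\]
Now $\Theta_{m\tilde m}\le6u_mp_{m\cdot}\le36/n$, and
\[
\sum_{m,\tilde m}p_{m\cdot}p_{\tilde m\cdot}\Theta_{m\tilde m}\le\frac{36}{n^2}\sum_vnw_vp_{\cdot v}^2\le\frac{216}{n^2}.
\]
The third quantity is therefore at most $C2^{js}/n$.
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}

Put $\bar G=\E G_j$ and $b=\|\Gamma\|_{HS}$. The estimator has mean $\|\bar G\|^2$ and variance
\[
2\langle\bar G,\Gamma\bar G\rangle+b^2\le2b\|\bar G\|^2+b^2 .
\]
By Chebyshev's inequality, with probability at least $3/4$,
\[
\big|\widehat\xi_j-\|\bar G\|^2\big|\le2(2b\|\bar G\|^2+b^2)^{1/2}\le\tfrac12\|\bar G\|^2+6b .
\]
Lemma \ref{bias} gives $\xi_j/2-Ch_j^{4\beta}\le\|\bar G\|^2\le2\xi_j+Ch_j^{4\beta}$, and Lemma \ref{cov} gives $b\le Ch_j^{4\beta}$. This proves \eqref{sandwich}. \qed

\subsection{Proof of Theorem \ref{thm2}}

By Bernstein's inequality, the pilot count $N$ of a cell of probability $\pi$ satisfies $|N-n\pi|\le n\pi/2+2\Lambda$ with probability at least $1-2e^{-\Lambda}$. In that case
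\[
(\Lambda+n\pi)/6\le\Lambda+N\le3(\Lambda+n\pi).
\]
There are at most $M|\mathcal A|$ cells to consider. So \eqref{weights} holds for all pairs of candidates with probability at least $1-\alpha/2$. Condition on such a pilot sample.

By Theorem \ref{thm1} and Hoeffding's inequality, a median $\overline\xi_j(A,B)$ with $A^*\in\{A,B\}$ violates \eqref{sandwich} with probability at most $e^{-\nu/8}$. There are at most $2|\mathcal A|(J+1)$ such medians. Hence all of them satisfy \eqref{sandwich} with probability at least $1-\alpha/2$.

On this event, $A^*$ is retained by Proposition \ref{prop1}(i). Every retained $A$ has $\xi_j(A,A^*)\le8C_0h_j^{4\beta}$ for all $j$, so $\Delta(A)\le\varepsilon$ by Proposition \ref{prop1}(ii). Under the additional assumption, $\widehat A$ contains all the variables of $A^*$ and has no more variables than $A^*$. Thus $\widehat A=A^*$.

Finally, $J\le\log_2n\le C\Lambda$. The number of observations is therefore $(4\nu+1)n\le CM^\gamma\Lambda^2$. \qed

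\subsection{Proof of Theorem \ref{thm3}}\label{lower}

The construction starts from the light and heavy cells of Canonne et al.\ (2018) and their use of a fourth difference. It also uses the observation of Robins et al.\ (2009) that correlated oscillations of two regression functions imitate a conditional covariance, and moment matching for Poisson samples as in Wu and Yang (2016). The new step is to make oscillations in the heavy cells cancel the signal of the light cells. For cells with a bounded number of observations, the cancellation is exact unless the cell contains at least two pairs of nearby observations.

In this subsection, all symbols other than those of the model are given new meanings. Fix $\theta\in(0,1/4)$ and an integer $N_0\ge1/\theta$. Constants $C$ may depend on $\theta$ and $N_0$, and limits are taken as $k\to\infty$. Put
\[
\tau=M^{-\theta},\qquad h=M^{-\gamma/(8\beta+2s)},\qquad\delta=\tau h^{2\beta},\qquad\lambda=\tau^3M^{\gamma-1}.
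\]
By \eqref{gamma}, $h^{4\beta}=M^{3(\gamma-1)}$. Consequently
\begin{equation}\label{scales}
\frac{\lambda^3}{\tau^4\delta^2}=\tau^3,\qquad M\lambda\,\delta^4h^{2s}=\tau^7,\qquad M\lambda\tau^{N_0}\le\lambda\le\tau^3,\qquad M\lambda\to\infty .
\end{equation}

\paragraph{Step 1: the observations in one cell.}
A cell has parameters $(t,a,b,c,\kappa)$ with $t\ge0$ and $|\kappa|\le\delta/2$. For $v,z\in\{-1,1\}$, write
\[
u=(u_0,u_1,u_2,u_3)=t\,(1,\ a,\ b,\ ab+c),\qquad \ell_u(v,z)=u_0+u_1v+u_2z+u_3vz .
\]

Fix a $C^\infty$ function $\varphi$ supported in $(-1,1)^s$ with $\sum_{i\in\mathbb Z^s}\varphi(x-i)^2=1$. Let $\zeta_i\in\R^2$, $i\in\mathbb Z^s$, be random vectors whose coordinates are all independent and take the values $0,\sqrt3,-\sqrt3$ with probabilities $\frac23,\frac16,\frac16$. Their moments up to order four are those of standard normal variables. With an independent uniform sign $\omega$, define
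\[
\begin{pmatrix}G_1(x)\\G_2(x)\end{pmatrix}=\Gamma^{1/2}\sum_{i\in\mathbb Z^s}\zeta_i\,\varphi(x/h-i),\qquad
\Gamma=\begin{pmatrix}\delta+\omega\kappa&\kappa\\ \kappa&\delta-\omega\kappa\end{pmatrix}.
\]
The matrix $\Gamma$ is positive definite. Its diagonal has been chosen so that, whatever $\kappa$,
\begin{equation}\label{diag}
\Gamma_{11}\Gamma_{22}+\Gamma_{12}^2=\delta^2,\qquad\E\Gamma_{11}=\E\Gamma_{22}=\delta .
\end{equation}
The fields $G_1$ and $G_2$ are bounded by $C\delta^{1/2}$. Their H\"older norms are at most $C\delta^{1/2}h^{-\beta}=C\tau^{1/2}$, which tends to zero.

Let $\mu$ be the product of $N(0,I_s)$ and the uniform law on $\{-1,1\}^2$. Given the parameters and the fields, the observations $(x,v,z)$ in the cell form a Poisson process whose intensity with respect to $\mu$ is
\begin{equation}\label{intensity}
I(x,v,z)=t\Big\{\big[1+(a+G_1(x))v\big]\big[1+(b+G_2(x))z\big]+(c-\kappa)vz\Big\}.
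\end{equation}
The total intensity is $t$. If $\kappa=c$, then $v$ and $z$ are independent given $x$. We can write $I=\ell_u+D$, where
\begin{equation}\label{fluct}
D(x,v,z)=G_1(x)\,v(u_0+u_2z)+G_2(x)\,z(u_0+u_1v)+\big(G_1(x)G_2(x)-\kappa\big)u_0vz
\end{equation}
has mean zero given the parameters and $\omega$.

\paragraph{Step 2: two priors.}
A \emph{light} cell has $\kappa=0$ and
\[
u=\lambda\,(1,\ \sigma\iota/4,\ \iota/4,\ \sigma/16),
\]
where $\sigma$ is a uniform sign and $\iota$ is independent of $\sigma$. We consider two laws $L_0$ and $L_1$ for these parameters. Under $L_0$, $\iota$ is a uniform sign, so that $c=0$. Under $L_1$, $\iota$ takes the values $0,2,-2$ with probabilities $\frac34,\frac18,\frac18$. The first three moments of $\iota$ agree under the two laws. Thus $L_0$ and $L_1$ give the same mean to every polynomial in $u$ of degree at most three.

For \emph{heavy} cells, let $\nu$ be the law of $u$ when $(t/\tau,a,b,c/\delta)$ is uniform on $[1,2]\times[-\frac14,\frac14]^3$. For both kinds of cell, $\ell_u\ge t/16$ when $k$ is large. Hence $t/32\le I\le Ct$ for large $k$.

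\begin{Lemma}\label{match}
For large $k$ there is a function $g$ on the support of $\nu$, with $|g|\le1/2$, such that
\begin{equation}\label{moments}
\lambda\int e^{-u_0}F\,g\,d\nu=\frac12\int e^{-u_0}F\,d(L_1-L_0)
\end{equation}
for every polynomial $F(u)$ of degree at most $N_0$.
\end{Lemma}

\begin{proof}
Write each factor $u_0u_3$ of a monomial as $(u_0u_3-u_1u_2)+u_1u_2$. This shows that the polynomials in question are spanned by
\[
F=(u_0u_3-u_1u_2)^i\,u_0^{i_0}u_1^{i_1}u_2^{i_2}u_3^{i_3},\qquad i_0i_3=0,\quad N:=2i+i_0+i_1+i_2+i_3\le N_0 .
\]
Since $u_0u_3-u_1u_2=t^2c$, we have
\[
\bar F:=\frac F{\tau^N\delta^i}=(t/\tau)^N(c/\delta)^i\,a^{i_1}b^{i_2}(ab+c)^{i_3}.
\]
As a function of $(t/\tau,a,b,c/\delta)$ on the fixed box, $\bar F$ converges uniformly to the monomial
\[
(t/\tau)^N(c/\delta)^i\,a^{i_1+i_3}\,b^{i_2+i_3}.
\]
These monomials are distinct. Indeed, their exponents determine
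\[
i_0-i_3=N-2i-(i_1+i_3)-(i_2+i_3),
\]
and hence both $i_0$ and $i_3$, because $i_0i_3=0$. The Gram matrix of the functions $\bar F$ in $L^2(\nu)$ therefore converges to an invertible matrix.

We look for $e^{-u_0}g$ in the span of the $\bar F$. Then \eqref{moments} is a linear system with this Gram matrix, and its right-hand sides are
\[
\frac{e^{-\lambda}}{2\lambda\tau^N\delta^i}\int F\,d(L_1-L_0).
\]
They vanish for $N\le3$. For $N\ge4$ we have $N-1\ge3N/4$ and $i\le N/2$, so by \eqref{scales} they are bounded in absolute value by
\[
C\frac{\lambda^{N-1}}{\tau^N\delta^{N/2}}\le C\Big(\frac{\lambda^3}{\tau^4\delta^2}\Big)^{N/4}\le C\tau^3 .
\]
The solution therefore satisfies $\sup|g|\le C\tau^3\to0$.
\end{proof}

We define two priors on the parameters of a cell as follows.
\begin{center}
\begin{tabular}{ccl}
\hline
prior & light cells & heavy cells\\
\hline
$\Pi_0$ & $\frac12L_0$ & $\lambda(1+g)\,\nu$, \ with $\kappa=c$\\[2pt]
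$\Pi_1$ & $\frac12L_1$ & $\lambda\,\nu$, \ with $\kappa=(1+g)\,c$\\[2pt]
\hline
\end{tabular}
\end{center}
In each case the remaining mass is put on $t=0$. The bound $|\kappa|\le\delta/2$ holds under both priors, and $\kappa=c$ in every nonvoid cell under $\Pi_0$.

For all homogeneous polynomials $F$ and $F'$ of degrees between $1$ and $N_0$,
\begin{equation}\label{equal}
\int e^{-u_0}\big\{F(u)+\kappa F'(u)\big\}\,d(\Pi_1-\Pi_0)=0 .
\end{equation}
For the term $F$, this is \eqref{moments}. For the term $\kappa F'$, light cells contribute nothing, and both priors give $\lambda\int e^{-u_0}(1+g)cF'\,d\nu$.

\paragraph{Step 3: distance between the two mixtures.}
Let $Q_0$ and $Q_1$ be the laws of the observations in one cell, listed in random order, after averaging over the fields and over $\Pi_0$ or $\Pi_1$. Let $H^2(Q_0,Q_1)=\int(\sqrt{dQ_0}-\sqrt{dQ_1})^2$.

\begin{Lemma}\label{hell}
$M\,H^2(Q_0,Q_1)\to0$.
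\end{Lemma}

\begin{proof}
Let $1\le N\le N_0$. On lists of $N$ points $(x_i,v_i,z_i)$, the density of $Q_j$ with respect to $\mu^N$ is
\[
q_{j,N}=\frac1{N!}\int e^{-u_0}\sum_{\mathcal I\subset\{1,\dots,N\}}\E\Big(\prod_{i\in\mathcal I}D_i\Big)\prod_{i\notin\mathcal I}\ell_u(v_i,z_i)\ d\Pi_j .
\]
Here $D_i=D(x_i,v_i,z_i)$, and $\E$ averages over the fields, including $\omega$. The heavy cells alone give
\begin{equation}\label{floor}
q_{j,N}\ge\lambda\tau^N/C .
\end{equation}

\emph{Terms with $|\mathcal I|\le2$.} The empty set gives a homogeneous polynomial in $u$ of degree $N$, and singletons give zero. For a pair, say $\{1,2\}$, put
\[
\varrho=\sum_{i\in\mathbb Z^s}\varphi(x_1/h-i)\varphi(x_2/h-i),\qquad
e_i=\big(v_i(u_0+u_2z_i),\ z_i(u_0+u_1v_i)\big)^T .
\]
Given $\omega$, the third moments of the fields vanish and their fourth moments obey the Gaussian formula. In particular, $G_1G_2(x_1)$ and $G_1G_2(x_2)$ have covariance $\varrho^2(\Gamma_{11}\Gamma_{22}+\Gamma_{12}^2)$. From \eqref{diag} and \eqref{fluct} we get
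\[
\E(D_1D_2)=\varrho\ e_1^T\begin{pmatrix}\delta&\kappa\\\kappa&\delta\end{pmatrix}e_2+\varrho^2\delta^2u_0^2\,v_1z_1v_2z_2 .
\]
This is affine in $\kappa$ and homogeneous of degree two in $u$. For a fixed list of points, the sum of the terms with $|\mathcal I|\le2$ is therefore $F(u)+\kappa F'(u)$, with $F$ and $F'$ homogeneous of degree $N$. By \eqref{equal}, these terms contribute nothing to $q_{1,N}-q_{0,N}$.

\emph{Terms with $|\mathcal I|\ge3$.} Each $|D_i|$ is at most $Ct\delta^{1/2}$, so
\[
\Big|\E\prod_{i\in\mathcal I}D_i\Big|\le Ct^{|\mathcal I|}\delta^2
\]
when $|\mathcal I|\ge4$. The same bound holds when $|\mathcal I|=3$, because the product of the three parts of \eqref{fluct} that are linear in the fields has mean zero.

Call two points \emph{close} if $|x_i-x_{i'}|_\infty<2h$. If some point of $\mathcal I$ is close to no other point of $\mathcal I$, then its $D_i$ is independent of the other factors given $\omega$, and the expectation vanishes. A nonzero term with $|\mathcal I|\ge3$ thus requires the list to contain two distinct close pairs, possibly sharing a point. The set $E_N$ of such lists has $\mu^N(E_N)\le Ch^{2s}$.

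For $N\ge3$ we have $\lambda^N\le\lambda\tau^N$, so the light cells contribute no more to the bound than the heavy ones. We conclude that
\[
|q_{1,N}-q_{0,N}|\le C\lambda\tau^N\delta^2\,\one_{E_N}.
\]
Together with \eqref{floor}, this shows that lists of $1$ to $N_0$ points contribute at most $C\lambda\delta^4h^{2s}$ to $H^2$.

Under either law, more than $N_0$ points occur with probability at most $C\lambda\tau^{N_0}$. By \eqref{equal} with $F=u_0^N$, the probabilities of exactly $N$ points agree for $1\le N\le N_0$. Hence the probabilities of the empty list differ by at most $C\lambda\tau^{N_0}$. Altogether,
\[
H^2(Q_0,Q_1)\le C\lambda(\delta^4h^{2s}+\tau^{N_0}),
\]
and \eqref{scales} completes the proof.
\end{proof}

\paragraph{Step 4: reduction to selection.}
Only two groups are used. We code $Z$, $Y^{(k)}$ and $Y^{(k+1)}$ by $\pm1$. Further binary variables are constant. The continuous variables after the first $s$ are standard normal and independent of everything else.

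The first $k-1$ binary variables define $M/2$ cells. Independently in each cell, a fair coin chooses $Y^{(k)}$ or $Y^{(k+1)}$ to be \emph{active}. The active variable plays the role of $v$ in \eqref{intensity}, and the other one is an independent uniform sign. For $j\in\{k,k+1\}$, hypothesis $\mathsf H_j$ draws the parameters of the cell from $\Pi_1$ if $Y^{(j)}$ is active, and from $\Pi_0$ otherwise. Parameters and fields are independent across cells. Normalizing the total intensity gives a random distribution $P$ of $(X,Y,Z)$.

The squared Hellinger distance is jointly convex and is subadditive over products. By Lemma \ref{hell}, the total variation distance between the laws of the whole Poisson sample under $\mathsf H_k$ and $\mathsf H_{k+1}$ tends to zero.

\emph{Membership of $\mathcal P$.} Under $\mathsf H_j$, the candidate $(\{1,\dots,s\},\{1,\dots,k-1,j\})$ is sufficient, because $\kappa=c$ wherever the other variable is active. Within a cell,
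\[
\E(Z|x,v)=b+G_2(x)+\frac{(c-\kappa)v}{1+(a+G_1(x))v},
\]
and the density of $x$ given $v$ is proportional to $1+(a+G_1(x))v$ times the standard normal density. We have $|a|\le1/2$, and the H\"older norms of the fields tend to zero uniformly. Also, $X$ is marginally standard normal. Thus (A1) and (A2) hold for large $k$, with a constant $R_0$ that depends only on $\beta$ and $s$.

\emph{Sample size.} The total intensity is $(1+o_P(1))M\lambda/4$, since the heavy cells contribute at most $M\lambda\tau$ in expectation. With probability tending to one, the Poisson sample therefore contains at least $n=\lfloor M\lambda/8\rfloor$ points. Given the intensity and their number, the points in random order are i.i.d.\ with law $P$.

\emph{Loss of a wrong candidate.} Work under $\mathsf H_j$. For $i\le k-1$, group the cells into $M/4$ pairs that differ only in coordinate $i$. Call a pair \emph{special} if $Y^{(j)}$ is active in both cells, both are light with $\iota=0$, and their signs $\sigma$ are opposite. This has probability
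\[
\tfrac12\big(\tfrac12\cdot\tfrac12\cdot\tfrac34\big)^2=\tfrac9{512}.
\]
By Hoeffding's inequality, the special pairs have $P$-probability $9/256+o_P(1)$, simultaneously for all $i\le k-1$.

In a special pair, $I=\lambda(1+\sigma vz/16+o(1))$ uniformly. The conditional Bayes error on the pair is thus $\frac12-\frac1{32}+o(1)$ when all variables are used. It is $\frac12-o(1)$ when $Y^{(i)}$ is omitted, and also when $Y^{(j)}$ is omitted. On any other pair, omitting either variable cannot decrease the conditional Bayes error. Every candidate that omits one of $Y^{(1)},\dots,Y^{(k-1)},Y^{(j)}$ therefore has loss at least
\[
\tfrac9{256}\cdot\tfrac1{32}-o_P(1),
\]
which exceeds $10^{-3}$ with probability tending to one. On that event, $\mathcal L(A)\le\varepsilon$ forces $S=\{1,\dots,k-1,j\}$.

\emph{Conclusion.} Suppose that $n^*\le n$. Apply a successful method to $n^*$ points of the Poisson sample. It identifies $j$ with probability at least $3/4-o(1)$ under each hypothesis. For large $k$, this contradicts the convergence of the total variation distance to zero. Hence $n^*>\lfloor M^{\gamma-3\theta}/8\rfloor$ for large $k$. None of the estimates depends on $d$ or $p$, and $\theta$ is arbitrarily small. \qed

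\subsection{Proof of Corollary \ref{cor1}}

Let $P\in\mathcal G$. In each cell, the posterior probabilities are multinomial logistic functions of $x$ with slopes of norm at most $R^2$. Their derivatives of each order are bounded, whatever the intercepts. They are continuous and the density of $X$ is positive, so on cells of positive probability they depend only on the variables of a sufficient candidate. The densities in (A2) are mixtures of normal densities with covariance matrices at least $I/R$. Hence, for every $\beta$, the class $\mathcal G$ is contained in $\mathcal P$ for a suitable H\"older constant. Theorem \ref{thm2}, with $\beta$ arbitrarily large, gives $n^*\le M^{6/7+o(1)}$.

For the lower bound, which is essentially that of Canonne et al.\ (2018), repeat Section \ref{lower} without the fields. Take $\lambda=\tau^3M^{-1/7}$, and take $c=\kappa=0$ and $g=0$ in the heavy cells. Then $X$ is standard normal and independent of $(Y,Z)$, so $P\in\mathcal G$. The densities $q_{0,N}$ and $q_{1,N}$ agree for $N\le3$ and differ by at most $C\lambda^N$ for $4\le N\le N_0$. By \eqref{floor},
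\[
M\,H^2(Q_0,Q_1)\le CM(\lambda^7\tau^{-4}+\lambda\tau^{N_0})\to0 .
\]
Step 4 is unchanged and gives $n^*>\lfloor M^{6/7-3\theta}/8\rfloor$. \qed

\subsection{Proof of Corollary \ref{cor2}}

Let $A$ consist of all the variables except $Y^{(k)}$, and take for $A^*$ the set of all variables. With $\alpha=1/4$, reject when $\overline\xi_j(A,A^*)>C_0h_j^{4\beta}$ for some $j$. On the event used in the proof of Theorem \ref{thm2}, this test accepts if $A$ is sufficient and rejects if $\Delta(A)>\varepsilon$.

In the definition of $\Delta(A)$ we may restrict $\psi$ to probability vectors, by projecting it on the simplex. Replacing $\eta$ by such a $\psi$ gives a conditionally independent law within total variation distance $\E|\eta-\psi|$ of $P$. Thus $\Delta(A)>\varepsilon$ under the alternative, and $M^{\gamma+o(1)}$ observations suffice.

For the lower bound, let $Y^{(k)}$ be active in all $M/2$ cells, and draw all the cells from $\Pi_0$ or all from $\Pi_1$. By Lemma \ref{hell}, the total variation distance between the two Poisson samples tends to zero. The first prior gives conditionally independent laws. Under the second, the light cells with $\iota=0$ have $P$-probability $3/4+o_P(1)$, so $\mathcal L(A)>10^{-3}$ with probability tending to one.

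The loss $\mathcal L(A)$ vanishes under conditional independence, and its values at two laws differ by at most twice their total variation distance. The laws drawn from the second prior therefore lie in the alternative with probability tending to one. The conclusion follows as in Step 4. \qed

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\item Beretta L, Harms N, Koch C (2025). Feature selection and junta testing are statistically equivalent. arXiv:2505.04604.
\item Canonne CL, Diakonikolas I, Kane DM, Stewart A (2018). Testing conditional independence of discrete distributions. Proc.\ STOC 2018. arXiv:1711.11560.
\item Choo D, Squires C, Bhattacharyya A, Sontag D (2024). Probably approximately correct high-dimensional causal effect estimation given a valid adjustment set. arXiv:2411.08141.
\item Comminges L, Dalalyan AS (2012). Tight conditions for consistency of variable selection in the context of high dimensionality. Ann.\ Statist.\ 40, 2667--2696.
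\item Daudin JJ (1986). Selection of variables in mixed-variable discriminant analysis. Biometrics 42, 473--481.
\item Diakonikolas I, Kane DM (2016). A new approach for testing properties of discrete distributions. Proc.\ FOCS 2016.
\item Fan Y, Li Q (1996). Consistent model specification tests: omitted variables and semiparametric functional forms. Econometrica 64, 865--890.
\item Gao M, Gan K, Ghosal P (2026). MixCIT: a kernel based local-polynomial debiased test for conditional independence on mixed-type data. arXiv:2607.12830.
\item Gao M, Wang Y, Aragam B (2025). Optimal structure learning and conditional independence testing. arXiv:2507.05689.
\item Jiang B, Leng C, Wang C, Yang Z, Yu X (2021). Linear discriminant analysis with high-dimensional mixed variables. arXiv:2112.07145.
\item Krzanowski WJ (1975). Discrimination and classification using both binary and continuous variables. J.\ Amer.\ Statist.\ Assoc.\ 70, 782--790.
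\item Krzanowski WJ (1983). Stepwise location model choice in mixed-variable discrimination. Appl.\ Statist.\ 32, 260--266.
\item Lavergne P, Vuong Q (2000). Nonparametric significance testing. Econometric Theory 16, 576--601.
\item Mahat NI, Krzanowski WJ, Hernandez A (2007). Variable selection in discriminant analysis based on the location model for mixed variables. Adv.\ Data Anal.\ Classif.\ 1, 105--122.
\item Mbina Mbina A, Nkiet GM, Eyi-Obiang F (2017). Variable selection in discriminant analysis for mixed variables and several groups. arXiv:1703.04517.
\item Newey WK, Hsieh F, Robins JM (2004). Twicing kernels and a small bias property of semiparametric estimators. Econometrica 72, 947--962.
\item Neykov M, Balakrishnan S, Wasserman L (2021). Minimax optimal conditional independence testing. Ann.\ Statist.\ 49, 2151--2177.
\item Robins J, Tchetgen Tchetgen E, Li L, van der Vaart A (2009). Semiparametric minimax rates. Electron.\ J.\ Stat.\ 3, 1305--1321.
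\item Shah RD, Peters J (2020). The hardness of conditional independence testing and the generalised covariance measure. Ann.\ Statist.\ 48, 1514--1538.
\item Wu Y, Yang P (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. IEEE Trans.\ Inform.\ Theory 62, 3702--3720.
\end{list}

\end{document}
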